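\documentclass[12pt]{article}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\NA}{\mathrm{NA}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hX}{\widehat{X}}
\newcommand{\result}[2]{\vspace{3mm}\noindent\textbf{#1.} {\it #2}\par\vspace{3mm}}
\newcommand{\pf}[1]{\vspace{3mm}\noindent\textbf{#1.}}
\newcommand{\qed}{\hfill$\square$}

\begin{document}

\title{\bf The Price of Cleaning Cellwise Outliers\\ Without the Response}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A common way to predict from data with cellwise outliers is to clean the regressors without looking at the response, and then to apply a linear model. We determine what this costs out of sample, when the distribution of the clean regressors is known. If $k$ of the $p$ cells of a new case can be altered in a coordinated way, the cost can be large. For all $p\geqslant 5k$ we construct a Gaussian distribution on which every cleaning method has, for some response, a mean squared error of order at least $k$ times the optimal one. Refitting the coefficients to the cleaned values still leaves a factor of order $k/\log^2 p$. Conversely, at any Gaussian a simple imputation loses at most a factor of order $k\log(ep/k)$. If instead the cells are contaminated independently by a known mechanism, one cleaning method serves all responses, and we prove that outliers then cost little more than missing values. Take Gaussian regressors with any covariance matrix, and replace a fixed fraction $\eps<1/2$ of the cells by draws from densities of bounded variation. Outside an event of small probability, the mean squared error is at most $O(\log p)$ times that caused by the worst set of slightly more than $2\eps p$ missing cells. A companion bound covers skewed regressors that obey a Poincar\'e inequality, and contamination that depends on the clean value of a cell, subject to a domination condition. We make no claim of computational efficiency.
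\end{abstract}

\section{Introduction}\label{sec:intro}

Many datasets have a few wrong entries in almost every row. Such cellwise outliers, formalized by \citet{alq}, cannot be handled by discarding cases, since hardly any case would remain. The prevailing remedy is to clean the data. Suspicious cells are flagged, and replaced by values predicted from the other cells. This is what the DDC method \citep{ddc} and the cellMCD method \citep{cellmcd} do, and the cleaned matrix can then be used in any further analysis.

Regression adds a complication, because the new case for which we want a prediction may have outlying cells too. The cellLTS method of \citet{celllts} deals with this in two steps. It first cleans the regressors without using the response, and then applies a fitted linear model to the cleaned values. Its authors prove a breakdown result for the coefficients, and study the prediction error by simulation. \citet{cellda} address the same issue in discriminant analysis.

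This approach raises two questions. Is anything lost by cleaning without the response? And how much more does an outlying cell cost than a missing cell, whose position is at least known?

The available theory does not answer either. For missing values, \citet{lemorvan} show that almost any imputation is harmless if it is followed by a sufficiently flexible nonlinear regression. \citet{liu} study means under adversarial cells, and \citet{diak} find that adversarially corrupted and missing cells are essentially equally harmful for estimating coefficients when the regressors are standard Gaussian. These last two papers are about training data. Predicting in one new case is closer to estimating a linear functional of a sparse vector, which is understood for worst-case vectors in the Gaussian sequence model \citep{cailow,cct}. For regression with independent errors, \citet{lei} and \citet{dorsi} allow many parameters, under conditions on the design.

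We show that both answers depend on whether the outlying cells are coordinated.
\begin{itemize}
\item If $k$ of the $p$ cells can be altered jointly, cleaning without the response can multiply the mean squared error by a factor of order $k$, even for Gaussian regressors. This holds for \emph{every} cleaning method, and the order is exact when $k$ is a fixed fraction of $p$, at most one fifth. Refitting a linear model to the cleaned values, or to polynomially many features, can gain only logarithmic factors (Theorem~1).
\item If the cells are contaminated independently by a known mechanism, a single cleaning method predicts every linear response nearly as well as if the worst set of somewhat more cells had been missing. This needs a regularity condition on the outliers, and the bound excludes an event of small probability. It needs no condition on the covariance matrix (Theorems~2 and~3).
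\end{itemize}
We know of no earlier result of either type.

A toy example explains the first finding. Five laboratories measure the same $n$ quantities with independent standard normal errors, and we want a linear combination with a unit coefficient vector $b$. One of the five reports is forged. If we know $b$, we compute the combination in each report and take the median, which has an error of order 1. If we must merge the reports before we know $b$, we are in trouble. The forger uses an error vector of the usual length $\sqrt n$, pointing along $b$. To someone who does not know $b$, all five reports look ordinary. So the forged one gets its share in the merged report, and the final error is of order $\sqrt n$. We will turn this into a proof.

Section~\ref{sec:prelim} sets up the problem. Section~\ref{sec:coord} deals with coordinated outliers and Section~\ref{sec:indep} with independent ones, and Section~\ref{sec:concl} lists what remains open. The proofs are in the Supplementary Material.

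\section{Preliminaries}\label{sec:prelim}

\subsection{Cleaning and predicting}

The clean regressors form a centered vector $X$ in $\R^p$ with positive definite covariance matrix $\Sigma$. We put $\Theta=\Sigma^{-1}$ and $\|v\|_\Theta^2=v^\top\Theta v$. The response is $\beta^\top X$ plus noise that is independent of everything else. The noise variance is added to the error of any predictor, so we take $\beta^\top X$ as the target. We assume that the distribution of $X$ is known, to separate the prediction problem from the training problem.

Instead of $X$ we observe $X'$, with cells in $\R^*=\R\cup\{\NA\}$. Adding $\NA$ to anything gives $\NA$. By $d(x,w)$ we denote the number of cells in which $x$ and $w$ differ, and $\|z\|_0=d(z,0)$.

A \emph{cleaner} is a measurable map $C$, possibly randomized, that turns an observed case into a point of $\R^p$. It may depend on the distribution of $X$, but not on $\beta$. It yields the prediction $\beta^\top C(X')$. A \emph{two-step predictor} is more general. It has the form $a+\theta^\top C(X')$, where $C$ may now take values in any $\R^N$, and where $a$ and $\theta$ may depend on $\beta$ in any way. Once its first step has been fitted, cellLTS is a two-step predictor with $N=p$.

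We use the Poincar\'e inequality
\begin{equation}\label{eq:poinc}
 \Var\phi(X)\leqslant\kappa\,\E\big[\nabla\phi(X)^\top\Sigma\,\nabla\phi(X)\big]
 \qquad\mbox{for all locally Lipschitz }\phi ,
\end{equation}
for $X$ with a density. It holds with $\kappa=1$ at any Gaussian. It holds with $\kappa=4$ for invertible linear transformations of independent centered exponential variables \citep{bgl}, which is one of the skewed designs of \citet{celllts}. For log-concave $X$ it holds with $\kappa=O(\log p)$ \citep{klartag}.

\subsection{The cost of missing cells}

Suppose that the cells in a fixed set $S$ are missing, and that we impute them by their best linear prediction. The mean squared error for $\beta^\top X$ is then $\beta_S^\top(\Theta_{SS})^{-1}\beta_S$. At the Gaussian no method does better. Our benchmark is this error for the worst set of at most $K$ cells,
\begin{equation}\label{eq:rK}
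 r_K(\beta)=\max_{|S|\leqslant K}\beta_S^\top(\Theta_{SS})^{-1}\beta_S
 =\max_{0<\|v\|_0\leqslant K}\frac{(\beta^\top v)^2}{\|v\|_\Theta^2}\;.
\end{equation}
It can be far below $\Var(\beta^\top X)$ when the regressors are redundant. We also need
\begin{equation*}
 G_K(x)=\max_{0<\|v\|_0\leqslant K}\frac{v^\top\Theta x}{\|v\|_\Theta}
 \qquad\mbox{and}\qquad \gamma_K=\big(\E\,G_K(X)^4\big)^{1/4}.
\end{equation*}
Here $G_K(x)^2$ is the most that the squared Mahalanobis distance of $x$ can drop when $K$ cells are left out. For any $\Sigma$ we have
\begin{equation}\label{eq:gamma}
 \gamma_K^2\leqslant p+2\kappa\ \mbox{ under \eqref{eq:poinc},}\qquad
 \gamma_K^2\leqslant13K\log(ep/K)\ \mbox{ at the Gaussian,}
\end{equation}
the latter for $2\leqslant K\leqslant p$.

\subsection{Trimmed imputation}

A natural cleaner, in the spirit of least trimmed squares \citep{lts}, is
\begin{equation*}
 C_k(x)=\mathop{\rm argmin}\{\,\|w\|_\Theta^2\;;\;w\in\R^p,\ d(w,x)\leqslant k\,\}.
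\end{equation*}
It flags the $k$ cells whose removal leaves the smallest partial Mahalanobis distance, and imputes them linearly.

\section{Coordinated outliers}\label{sec:coord}

\subsection{The price of ignoring the response}

In this section any $k$ cells may be replaced by any values. The risk of a predictor $f$ is
\begin{equation*}
 R_k(f,\beta)=\sup\,\E\big(f(X')-\beta^\top X\big)^2 ,
\end{equation*}
where the supremum is over all joint distributions of $(X,X')$ with $d(X,X')\leqslant k$ in which $X$ has its given distribution. The optimal risk is $R_k^*(\beta)=\inf_fR_k(f,\beta)$, where $f$ may depend on $\beta$ in any way.

\result{Theorem 1}{(a) For every Gaussian $X$, every $k\leqslant p/2$ and every $\beta$,
\begin{equation*}
 R_k(\beta^\top C_k,\beta)\leqslant208\,k\log(ep/k)\,R_k^*(\beta).
\end{equation*}
(b) There is an absolute constant $c>0$ such that for all $k\geqslant3$ and $p\geqslant5k$ there is a Gaussian $X$ with the following two properties. For every cleaner $C$ there is a $\beta\neq0$ with
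\begin{equation}\label{eq:plug}
 R_k(\beta^\top C,\beta)\geqslant c\,k\,R_k^*(\beta).
\end{equation}
For every $N$ and every, possibly randomized, map $C$ into $\R^N$ there is a $\beta\neq0$ with
\begin{equation}\label{eq:refit}
 \inf_{a,\theta}R_k(a+\theta^\top C,\beta)\geqslant\frac{c\,k}{\log^2(N+k)}\,R_k^*(\beta).
\end{equation}}

Part (a) is a routine argument, and the substance is in part (b). Some comments:
\begin{itemize}
\item With 20\% of outlying cells, that is $p=5k$, the price of cleaning without the response is exactly of order $p$. In this worst-case sense, trimmed imputation is the best cleaner up to a constant.
\item The bound \eqref{eq:refit} applies to cellLTS, whatever coefficients its second step produces. It also applies if we supply the second step with flags, residuals, interactions, or polynomially many different cleanings. A two-step method that is optimal up to a constant needs $N\geqslant\exp(c'\sqrt k)-k$ features.
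\item The loss is not due to estimation or computation, since $C$ knows the distribution of $X$ and can be any function. In our example it is avoided by taking a median of five predictions.
\end{itemize}

The construction follows the toy example. Each report is stored in $k$ cells with built-in redundancy, so that the forger cannot spread the effort over all five. To prove \eqref{eq:refit} we let the forged error vector have correlation $s$ with the coefficients. The bias of a two-step predictor is then close to a polynomial in $s$ of degree $O(\log(N+k))$, with a large slope at zero. Such a polynomial cannot stay small. This last step is the polynomial method familiar from \citet{nisan}.

\subsection{The price is an out-of-sample effect}

In Theorem~1 the cleaner is fixed before the contamination is chosen. If the distribution of the contaminated cases is known, the price disappears. Choose any joint distribution of a clean and a contaminated case that has the two given marginals and in which they differ in at most $k$ cells. Let $C(X')$ be a draw of the clean case from the resulting conditional distribution.

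\result{Proposition 1}{For any distribution of $X$ and any true contamination with $d(X,X')\leqslant k$, this cleaner satisfies $\E(\beta^\top C(X')-\beta^\top X)^2\leqslant4R_k^*(\beta)$ for all $\beta$.}

This is the minimum distance argument of \citet{donoholiu} in the present setting. It removes the price, but $R_k^*$ itself can be far above the cost of missing cells. For $X\sim N(0,I)$ and $\beta=(1,\ldots,1)^\top$ we have $r_k=k$, whereas $R_k^*$ is at least of order $k^2$ when $k\leqslant\sqrt p$ \citep{cct}. The next section shows that such a gap requires coordination.

\section{Independent outliers}\label{sec:indep}

Now suppose that the cells are contaminated independently of each other, by a known mechanism. It is immediate that one cleaner, the conditional expectation of $X$, is then best for all $\beta$ at once. The difficulty is to bound its error. The argument of Theorem~1(a) gives $4\gamma_{2k}^2r_{2k}(\beta)$, which loses a factor of order $p$ at a fixed fraction of outliers. We do better by comparing the conditional expectation with a new predictor.

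\subsection{A predictor that imputes nothing}

Fix integers $k,m\geqslant1$ and put $K=2k+m$. For $\beta\neq0$ and a case $x$ with at most $k$ missing cells, we proceed as follows.

\vspace{2mm}\noindent\textbf{Step 1.} Put $t=\gamma_K/\sqrt{r_K(\beta)}$. For $h=k+1,\ldots,k+m$ compute
\begin{equation*}
 Q_h(x,\pm t)=\min\{\,\|w\|_\Theta^2\pm2t\,\beta^\top w\;;\;w\in\R^p,\ d(w,x)\leqslant h\,\}.
\end{equation*}
\textbf{Step 2.} Predict by
\begin{equation}\label{eq:T}
 T(x)=\frac1{4tm}\sum_{h=k+1}^{k+m}\big(Q_h(x,t)-Q_h(x,-t)\big).
\end{equation}

Up to a common constant, $Q_h(x,\pm t)$ is the trimmed squared Mahalanobis distance of $x$ from the center $\mp t\Sigma\beta$. Without trimming, \eqref{eq:T} would be exactly $\beta^\top x$. The point is that $T$ uses the minimal \emph{values} and not the minimizers. The set of flagged cells can jump when one cell changes, but the minimal value averaged over $h$ moves very little. Reading off a linear statistic from a perturbed optimal value is a familiar device in statistical physics. Here the perturbation is deliberately large.

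We begin with outliers that are added to the clean cells.

\result{Proposition 2}{Let $X$ satisfy \eqref{eq:poinc}. Let $Z$ be independent of $X$ and have independent cells in $\R^*$ with $\sum_jP(Z_j\neq0)\leqslant k$. Then there is a constant $a$ such that
\begin{equation*}
 \E\Big[\big(T(X+Z)-a-\beta^\top X\big)^2\,;\,\|Z\|_0\leqslant k\Big]\leqslant16\Big(\kappa+\frac{k\gamma_K^2}{m^2}\Big)\,r_K(\beta).
\end{equation*}}

Here $\E[\,\cdot\,;\G]$ is the expectation restricted to the event $\G$. Skewness of $X$ or $Z$ only affects the intercept $a$.

\subsection{Replaced cells}\label{sec:replace}

In the model of \citet{alq} a cell is not shifted but replaced:
\begin{equation}\label{eq:ficm}
 X_j'=(1-B_j)X_j+B_j\zeta_j\,,\qquad B_j\sim\mbox{Bernoulli}(\eps).
\end{equation}
We take $X$ and all $B_j$ and $\zeta_j$ to be independent. This is harder, because the shift $\zeta_j-X_j$ now depends on the clean value. The bias of $T$ is then no longer a constant but a nonlinear function of all of $X$, which has to be estimated as well.

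We standardize the variables so that $\Sigma_{jj}=1$, and assume that each $\zeta_j$ has a density of total variation at most $\Lambda$. The Laplace outliers of \citet{cellda} are of this type. So are, in effect, outliers at a fixed value, since we can recognize these and redraw them.

\result{Theorem 2}{Let $X$ be Gaussian and let \eqref{eq:ficm} hold with $\eps\leqslant1/2$. Take integers $k\geqslant\eps p$ and $m$, both positive, and $0<\alpha<1$. Put $K=2k+m$, $\tau^2=2\log(2p/\alpha)$ and
$\G=\{\max_j|X_j|\leqslant\tau,\ \sum_jB_j\leqslant k\}$.
Then the cleaned case $\hX=\E[X\mid X',\G]$ satisfies, for all $\beta$,
\begin{equation*}
 \E\big[(\beta^\top\hX-\beta^\top X)^2\,;\,\G\big]\leqslant32\Big(1+\frac{k\gamma_K^2}{m^2}\big(1+\eps\Lambda^2\tau^2\big)\Big)\,r_K(\beta).
\end{equation*}}

Taking $k=\lceil(\eps+\delta)p\rceil$ and $m=\lceil\delta p\rceil$, and using \eqref{eq:gamma} and Hoeffding's inequality, gives the following.

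\result{Corollary 1}{Let $\delta>0$ and $2\eps+3\delta<1$. Outside an event of probability at most $\alpha+e^{-2\delta^2p}$, the mean squared error in Theorem~2 is at most
\begin{equation*}
 32\big(1+3\delta^{-2}(1+\eps\Lambda^2\tau^2)\big)\,r_K(\beta)\qquad\mbox{with}\quad K\leqslant(2\eps+3\delta)p+3 .
\end{equation*}}

So for any fixed $\eps<1/2$, the factor of order $p$ has become a factor of order $\log p$. The matrix $\Sigma$ may be arbitrarily close to singular.

\subsection{Skewed regressors and value-dependent contamination}

In practice the chance that a cell is missing or wrong often depends on its true value. We now let the cells $X_j'$ be independent given $X$, where the distribution of $X_j'$ depends on $X_j$. We require that for some sets $I_j\subset\R$ and finite measures $\nu_j$ on $\R^*\setminus\{0\}$,
\begin{equation}\label{eq:dom}
 P(X_j'-x\in A\mid X_j=x)\leqslant\nu_j(A)\qquad\mbox{for all }x\in I_j\mbox{ and }A\subset\R^*\setminus\{0\}.
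\end{equation}
We write $|\nu_j|$ for the total mass. The following mechanisms, and mixtures of them, satisfy \eqref{eq:dom}.
\begin{itemize}
\item Cell $j$ goes missing, or is shifted by a draw from an arbitrary fixed distribution, with a probability that is any function of $X_j$ bounded by $\eps$. Then $I_j=\R$ and $|\nu_j|=\eps$.
\item With such a probability the cell is replaced by a draw from a density $h_j$ of total variation at most $\Lambda$. For $I_j=[-\tau,\tau]$ we give $\nu_j$ the density $\eps\sup_{|x|\leqslant\tau}h_j(x+\cdot)$, so that $|\nu_j|\leqslant\eps(1+2\tau\Lambda)$.
\end{itemize}

The key is that the dependence on $X_j$ can be removed exactly, by adding some more outliers ourselves. In the terminology of \citet{blackwell}, we garble the experiment.

\result{Lemma}{Suppose \eqref{eq:dom} holds with $I_j=\R$. Then there is a randomized function of $X_j'$ alone whose output $X_j''$ equals $X_j+Z_j$, where $Z_j$ is independent of $X_j$ and $P(Z_j\neq0)\leqslant4|\nu_j|$.}

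\result{Theorem 3}{Let $X$ satisfy \eqref{eq:poinc}, let \eqref{eq:dom} hold, and let $P(X_j\in I_j\mbox{ for all }j)\geqslant1-\alpha$. Take positive integers $k\geqslant8\sum_j|\nu_j|$ and $m$, and put $K=2k+m$. Then there are a randomized cleaner $C$ and an event $\G$ of probability at least $1-\alpha-e^{-k/6}$ such that, for all $\beta$,
\begin{equation*}
 \E\big[(\beta^\top C(X')-\beta^\top X)^2\,;\,\G\big]\leqslant16\Big(\kappa+\frac{k\gamma_K^2}{m^2}\Big)\,r_K(\beta).
\end{equation*}}

The choices $m=\lceil k\log(ep/k)\rceil$ and $m=\lceil\sqrt{k(p+2\kappa)}\,\rceil$ yield, by \eqref{eq:gamma}, factors that do not involve $p$ other than through $\kappa$.

\result{Corollary 2}{If $X$ is Gaussian and $k\leqslant p$, the bound in Theorem~3 can be taken as $640\,r_K(\beta)$ with $K\leqslant4k\log(ep/k)$. In general it can be taken as $16(\kappa+1)\,r_K(\beta)$ with $K=2k+\lceil\sqrt{k(p+2\kappa)}\,\rceil$.}

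The benchmark is the right one for this class of mechanisms, apart from the increase in the number of cells. Indeed, deleting the worst $k_0$ cells is a mechanism with $\sum_j|\nu_j|=k_0$, and at the Gaussian it forces the mean squared error $r_{k_0}(\beta)$.

\subsection{Flagging and imputing is not enough}

One might hope that the usual likelihood-based cleaner attains these bounds. For a single case, the cellMCD objective selects the set $O$ of unflagged cells by minimizing
\begin{equation}\label{eq:mcd}
 \log|\Sigma_{OO}|+x_O^\top\Sigma_{OO}^{-1}x_O+\sum_{j\notin O}\big(q-\log\Theta_{jj}\big),
\end{equation}
by default with $q=\chi^2_{1,0.99}\approx6.63$. The flagged cells are then imputed linearly.

\result{Proposition 3}{Fix $q\geqslant2$. Let $X_j=F+W_j$ for $j\leqslant k$, where $F$, the $W_j$ and any further regressors are independent standard normal. Let $\beta^\top X$ be the average of the first $k$ cells, and add $\pm\sqrt k/2$ to each of these cells with independent fair signs. Then the global minimizer of \eqref{eq:mcd} yields a squared prediction error above $k/20$ with probability tending to 1 as $k\to\infty$, although $r_K(\beta)\leqslant1+1/k$ for all $K$.}

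The minimizer sides with one of the two signs, as in the inconsistent M-estimators of \citet{freedman}. Note that this is about the exact minimizer. The cellLTS algorithm uses a local search instead, to which Proposition~3 need not apply.

\section{Conclusion}\label{sec:concl}

Whether regressors can be cleaned once and for all depends on how the outliers arise. Against $k$ coordinated cells in a new case, there are Gaussian models in which every two-step predictor with polynomially many features loses a factor $k$, up to logarithms. The remedy in our example is to let the coefficients guide the treatment of the outliers. Against independent contamination by a known and sufficiently regular mechanism, one cleaner suffices, and its error is close to that caused by missing cells for every covariance matrix.

Several things remain open. We have assumed that the clean distribution is known, and in Theorems~2 and~3 also the mechanism, so the effect of estimating them is not covered. The conditional expectations and the minima $Q_h$ are combinatorial quantities, for which we have no fast algorithm. Our constants are not optimized. Finally, we do not know whether the logarithm in Corollary~1, or the regularity of the outlier densities, is needed.

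{\small
\begin{thebibliography}{99}
\bibitem[Alqallaf et~al.(2009)]{alq} Alqallaf, F., Van Aelst, S., Yohai, V.J. and Zamar, R.H. (2009). Propagation of outliers in multivariate data. {\it Ann. Statist.} 37, 311--331.
\bibitem[Bakry et~al.(2014)]{bgl} Bakry, D., Gentil, I. and Ledoux, M. (2014). {\it Analysis and Geometry of Markov Diffusion Operators}. Springer.
\bibitem[Blackwell(1953)]{blackwell} Blackwell, D. (1953). Equivalent comparisons of experiments. {\it Ann. Math. Statist.} 24, 265--272.
\bibitem[Borwein and Erd\'elyi(1995)]{borwein} Borwein, P. and Erd\'elyi, T. (1995). {\it Polynomials and Polynomial Inequalities}. Springer.
\bibitem[Boucheron et~al.(2013)]{blm} Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.
\bibitem[Cai and Low(2004)]{cailow} Cai, T.T. and Low, M.G. (2004). Minimax estimation of linear functionals over nonconvex parameter spaces. {\it Ann. Statist.} 32, 552--576.
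\bibitem[Centofanti et~al.(2026)]{cellda} Centofanti, F., Da\u{g}{\i}d{\i}r, C.H., Hubert, M. and Rousseeuw, P.J. (2026). Cellwise robust discriminant analysis. arXiv:2605.30178.
\bibitem[Collier et~al.(2017)]{cct} Collier, O., Comminges, L. and Tsybakov, A.B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. {\it Ann. Statist.} 45, 923--958.
\bibitem[Diakonikolas et~al.(2025)]{diak} Diakonikolas, I., Diakonikolas, J., Kane, D.M., Lee, J.C.H. and Pittas, T. (2025). Linear regression under missing or corrupted coordinates. arXiv:2509.19242.
\bibitem[Donoho and Liu(1988)]{donoholiu} Donoho, D.L. and Liu, R.C. (1988). The ``automatic'' robustness of minimum distance functionals. {\it Ann. Statist.} 16, 552--586.
\bibitem[d'Orsi et~al.(2021)]{dorsi} d'Orsi, T., Novikov, G. and Steurer, D. (2021). Consistent regression when oblivious outliers overwhelm. {\it ICML}. arXiv:2009.14774.
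\bibitem[Freedman and Diaconis(1982)]{freedman} Freedman, D.A. and Diaconis, P. (1982). On inconsistent M-estimators. {\it Ann. Statist.} 10, 454--461.
\bibitem[Klartag(2023)]{klartag} Klartag, B. (2023). Logarithmic bounds for isoperimetry and slices of convex sets. {\it Ars Inveniendi Analytica}.
\bibitem[Lei et~al.(2018)]{lei} Lei, L., Bickel, P.J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. {\it Probab. Theory Related Fields} 172, 983--1079.
\bibitem[Le Morvan et~al.(2021)]{lemorvan} Le Morvan, M., Josse, J., Scornet, E. and Varoquaux, G. (2021). What's a good imputation to predict with missing values? {\it NeurIPS}.
\bibitem[Liu et~al.(2021)]{liu} Liu, Z., Park, J., Rekatsinas, T. and Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. {\it ICML}.
\bibitem[Nisan and Szegedy(1994)]{nisan} Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. {\it Comput. Complexity} 4, 301--313.
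\bibitem[Raymaekers and Rousseeuw(2024)]{cellmcd} Raymaekers, J. and Rousseeuw, P.J. (2024). The cellwise minimum covariance determinant estimator. {\it J. Amer. Statist. Assoc.} 119, 2610--2621.
\bibitem[Raymaekers and Rousseeuw(2026)]{celllts} Raymaekers, J. and Rousseeuw, P.J. (2026). Least trimmed squares regression with missing values and cellwise outliers. arXiv:2603.04632.
\bibitem[Rousseeuw(1984)]{lts} Rousseeuw, P.J. (1984). Least median of squares regression. {\it J. Amer. Statist. Assoc.} 79, 871--880.
\bibitem[Rousseeuw and Van den Bossche(2018)]{ddc} Rousseeuw, P.J. and Van den Bossche, W. (2018). Detecting deviating data cells. {\it Technometrics} 60, 135--145.
\bibitem[Warner(1965)]{warner} Warner, S.L. (1965). Randomized response: a survey technique for eliminating evasive answer bias. {\it J. Amer. Statist. Assoc.} 60, 63--69.
\end{thebibliography}}

\clearpage
\appendix
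\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}
{\Large Supplementary Material to:\\ The Price of Cleaning Cellwise Outliers\\ Without the Response}
\end{center}

\section{Proofs}

The Euclidean norm is denoted by $\|\cdot\|$. For Gaussian concentration and the Efron--Stein and Chernoff inequalities we refer to \citet{blm}.

\pf{Proof of \eqref{eq:gamma}}
Put $g=\Sigma^{-1/2}X$. Then $G_K(X)$ is the largest of the norms of the projections of $g$ on $\binom pK$ subspaces of dimension $K$. So $G_K(X)\leqslant\|g\|$, and \eqref{eq:poinc} gives $\E\|g\|^4\leqslant p^2+4\kappa p\leqslant(p+2\kappa)^2$.

At the Gaussian, each of these norms is 1-Lipschitz in $g$ with mean at most $\sqrt K$. Hence $\E G_K\leqslant\sqrt K+\sqrt{2K\log(ep/K)}$. Also $G_K$ is 1-Lipschitz, so $\E(G_K-\E G_K)_+^4\leqslant\int_0^\infty4u^3e^{-u^2/2}du=8$. For $K\geqslant2$ this yields
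$\gamma_K^2\leqslant(1+\sqrt2+8^{1/4}/\sqrt2)^2K\log(ep/K)\leqslant13K\log(ep/K)$. \qed

\pf{Proof of Theorem 1(a)}
Put $v=X-C_k(X')$, so $\|v\|_0\leqslant2k$. Since $X$ is a candidate in the definition of $C_k(X')$, we have $\|X-v\|_\Theta\leqslant\|X\|_\Theta$. This gives $\|v\|_\Theta^2\leqslant2v^\top\Theta X\leqslant2G_{2k}(X)\|v\|_\Theta$. By \eqref{eq:rK} it follows that $R_k(\beta^\top C_k,\beta)\leqslant4\gamma_{2k}^2r_{2k}(\beta)$.

Next, let $S$ with $|S|=2k$ attain $r_{2k}(\beta)$. Obtain $\widetilde X$ from $X$ by redrawing $X_S$ from its conditional distribution given the other cells. Let $X'$ agree with $\widetilde X$ on one half of $S$ and with $X$ elsewhere. Both $(X,X')$ and $(\widetilde X,X')$ are admissible, so for any $f$
\begin{equation*}
 2R_k(f,\beta)\geqslant\tfrac12\E(\beta^\top X-\beta^\top\widetilde X)^2=r_{2k}(\beta).
\end{equation*}
The ratio of the risks is thus at most $8\gamma_{2k}^2$, and we apply \eqref{eq:gamma}. \qed

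\pf{Proof of Theorem 1(b)}

{\it The distribution.} Put $n=\lfloor k/3\rfloor$, so $n\geqslant k/5$, and put $\sigma=2\sqrt k$. Let $V$ be a $k\times n$ matrix in which any $n$ rows are linearly independent, such as a Vandermonde matrix. Let $s_V>0$ be the smallest singular value of any of its $n\times n$ submatrices. Take independent standard Gaussian vectors $U,W_1,\ldots,W_5$ in $\R^n$ and $E_1,\ldots,E_5$ in $\R^k$. The first $5k$ cells of $X$ form five blocks
\begin{equation*}
 X^{(i)}=VL_i+\eta E_i\qquad\mbox{with}\qquad L_i=\sigma U+W_i\,,
\end{equation*}
and any further cells are independent standard normal. We fix $\eta>0$ so small that $\omega=\eta\max_i\|E_i\|/s_V$ satisfies $\E(3\omega)^2\leqslant1$. The covariance matrix is positive definite.

Put $u(x)=\frac15\sum_iV^+x^{(i)}$, where $V^+$ is the pseudoinverse, which has norm at most $1/s_V$. For $b\neq0$ in $\R^n$, define $\beta=\beta(b)$ by $\beta^\top x=b^\top u(x)$.

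\vspace{2mm}
{\it The optimal risk.} In each observed block, find the $k-n$ cells and the vector $\widehat L_i$ for which $V\widehat L_i$ has the smallest residual norm on those cells. Suppose that at most $n$ cells of the block were altered. Then this norm is at most $\eta\|E_i\|$, and at least $k-2n\geqslant n$ of the selected cells are clean. Therefore $\|\widehat L_i-L_i\|\leqslant2\omega$.

At most two blocks have more than $n$ altered cells. So the median of the five values $b^\top\widehat L_i$ lies between values from good blocks, and it differs from $\beta^\top X$ by at most
$\max_i|b^\top(W_i-\overline W)|+3\omega\|b\|$.
The first term has second moment at most $\sum_i\frac45\|b\|^2=4\|b\|^2$. Hence
\begin{equation}\label{eq:Rstar}
 R_k^*(\beta(b))\leqslant9\|b\|^2 .
\end{equation}

{\it An inequality.} We have $\E[\sum_iW_i\mid L_1,\ldots,L_5]=\sum_iL_i/(1+5\sigma^2)$, with covariance matrix $5I/(1+5\sigma^2)$. So every square integrable function $e$ of $X$, and of any independent randomization, satisfies
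\begin{equation}\label{eq:stein}
 \Big|\E\Big[e(X)\,b^\top\sum_iW_i\Big]\Big|\leqslant\frac{\|b\|}\sigma\,\big(\E\,e(X)^2\big)^{1/2}.
\end{equation}

{\it The contamination.} For a block $i$ and $-1\leqslant s\leqslant1$, let $X^{i,s}$ be obtained from $X$ by replacing $W_i$ by $sb+\sqrt{1-s^2}\,W_i$. This alters only the $k$ cells of block $i$. Consider a predictor $f$ with $R_k(f,\beta(b))\leqslant\rho^2\|b\|^2$, and put $e(x)=f(x)-b^\top u(x)$. The risk bounds the error on clean data, and also the squared bias under $X^{i,s}$. Since $\E[u(X^{i,s})-u(X)]=sb/5$, we get
\begin{equation}\label{eq:bias}
 \E\,e(X)^2\leqslant\rho^2\|b\|^2\qquad\mbox{and}\qquad
 \big|\E\,e(X^{i,s})+s\|b\|^2/5\big|\leqslant\rho\|b\| .
\end{equation}
In view of \eqref{eq:Rstar} it suffices to bound $\rho$ from below. We may assume that $\rho\leqslant\sqrt k$, so that $\rho/\sigma\leqslant1/2$.

\vspace{2mm}
{\it Proof of \eqref{eq:plug}.} Suppose that the same $\rho$ works for $f=\beta(b)^\top C$ for all $b$. Then $e(x)=b^\top\Delta(x)$ with $\Delta(x)=u(C(x))-u(x)$. Take $s=1$ and let $b$ be an independent standard Gaussian vector. Now $(b,X^{i,1})$ has the same distribution as $(W_i,X)$, so averaging \eqref{eq:bias} over $b$ gives
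\begin{equation*}
 \big|\E[W_i^\top\Delta(X)]+n/5\big|\leqslant\rho\sqrt n .
\end{equation*}
Applying \eqref{eq:stein} to each coordinate of $\Delta$ gives $|\sum_i\E[W_i^\top\Delta(X)]|\leqslant n\rho/\sigma\leqslant n/2$. Summing the display over $i$ therefore yields $n/2\leqslant5\rho\sqrt n$, that is, $\rho^2\geqslant n/100$. This proves \eqref{eq:plug}.

\vspace{2mm}
{\it Proof of \eqref{eq:refit}.} Consider the linear span of the constant 1 and the coordinates of $C$ and of $u$. Let $\phi_1,\ldots,\phi_M$ be an orthonormal basis of its square integrable members, under the clean distribution and the randomization of $C$. Then $M\leqslant N+n+1$, and the basis does not depend on $b$.

We use the Hermite expansion $\psi=\sum_{\ell\geqslant0}\psi_\ell$ of a square integrable function of a standard Gaussian vector $W$. Its terms are orthogonal polynomials, with $\psi_1(b)=b^\top\E[\psi(W)W]$. Mehler's formula \citep{bgl} states that
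\begin{equation*}
 \E\,\psi\big(sb+\sqrt{1-s^2}\,W\big)=\sum_{\ell\geqslant0}s^\ell\psi_\ell(b)\qquad\mbox{for all }b\mbox{ and }|s|<1 .
\end{equation*}
Define $\psi^j(w)=\sum_{i=1}^5\E[\phi_j(X)\mid W_i=w]$, which has $L^2$ norm at most 5, and put $H(b)=\sum_j\sum_\ell\psi^j_\ell(b)^2$. For standard Gaussian $b$ we have $\E H(b)\leqslant25M$, so $P(H(b)>400M)\leqslant1/16$. The Paley--Zygmund inequality gives $P(\|b\|^2>n/2)\geqslant1/12$. We can thus fix a $b$ with
\begin{equation*}
 H(b)\leqslant400M\qquad\mbox{and}\qquad\|b\|^2>n/2 .
\end{equation*}

Now let $f=a+\theta^\top C$ be any two-step predictor with $R_k(f,\beta(b))\leqslant\rho^2\|b\|^2$. By \eqref{eq:bias}, $e=\sum_jc_j\phi_j$ with $\sum_jc_j^2\leqslant\rho^2\|b\|^2$. For $|s|<1$ the distribution of $X^{i,s}$ is absolutely continuous with respect to that of $X$, so the sum of the five biases is
\begin{equation*}
 \mu(s):=\sum_{i=1}^5\E\,e(X^{i,s})+s\|b\|^2=s\|b\|^2+\sum_{\ell\geqslant0}A_\ell s^\ell,
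 \qquad A_\ell=\sum_jc_j\psi^j_\ell(b).
\end{equation*}
We know three things about this power series.
\begin{enumerate}[(i)]
\item By \eqref{eq:bias}, $|\mu(s)|\leqslant5\rho\|b\|$ for $|s|<1$.
\item By Cauchy--Schwarz, $|A_\ell|\leqslant20\sqrt M\,\rho\|b\|$ for all $\ell$.
\item $A_1=\E[e(X)\,b^\top\sum_iW_i]$, so \eqref{eq:stein} gives $\mu'(0)\geqslant\|b\|^2(1-\rho/\sigma)\geqslant\|b\|^2/2$.
\end{enumerate}
Let $P$ be the Taylor polynomial of $\mu$ of degree $D=\lceil\log_2(20\sqrt M)\rceil$. By (ii) it differs from $\mu$ by at most $\rho\|b\|$ on $[-\frac12,\frac12]$, so by (i) we have $|P|\leqslant6\rho\|b\|$ there. Bernstein's inequality \citep{borwein} says that a polynomial of degree at most $D$ satisfies $|P'(0)|\leqslant2D\max_{[-1/2,1/2]}|P|$. Together with (iii) this gives $\|b\|^2/2\leqslant12D\rho\|b\|$, so that
\begin{equation*}
 \rho^2\geqslant\frac n{1152\,D^2}\;.
\end{equation*}
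Since $D=O(\log(N+k))$, this proves \eqref{eq:refit}. \qed

\pf{Proof of Proposition 1}
Put $\hX=C(X')$. By construction $\hX$ has the distribution of $X$, and $d(\hX,X')\leqslant k$. So for any $f$, both $\beta^\top X$ and $\beta^\top\hX$ lie within $R_k(f,\beta)^{1/2}$ of $f(X')$ in $L^2$. The triangle inequality finishes the proof. \qed

\pf{Proof of Proposition 2}
Write $r=r_K(\beta)$, $\gamma=\gamma_K$ and $\Gamma(x)=G_K(x)+\gamma$. Then $t\sqrt r=\gamma$, $\E\Gamma(X)^2\leqslant4\gamma^2$ and $\E\Gamma(X)^4\leqslant16\gamma^4$.

Let $x\in\R^p$, $\|z\|_0\leqslant k$ and $k\leqslant h\leqslant k+m$. Substituting $w=x-v$ in the definition of $Q_h$ gives
\begin{align*}
 F_h^\pm(x,z)&:=\|x\|_\Theta^2\pm2t\beta^\top x-Q_h(x+z,\pm t)\\
 &\phantom{:}=\max\{\,2v^\top\Theta x\pm2t\beta^\top v-\|v\|_\Theta^2\;;\;d(-v,z)\leqslant h\,\}.
\end{align*}
Let $F^\pm$ be the average of $F_h^\pm$ over $h=k+1,\ldots,k+m$. Then
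\begin{equation}\label{eq:phi}
 \phi(x,z):=T(x+z)-\beta^\top x=\frac{F^-(x,z)-F^+(x,z)}{4t}\;.
\end{equation}

The vector $v=0$ is feasible, and every feasible $v$ has $\|v\|_0\leqslant h+k\leqslant K$. So the expression being maximized is at most $2\Gamma(x)\|v\|_\Theta-\|v\|_\Theta^2$. It follows that
\begin{equation}\label{eq:Fbound}
 0\leqslant F_h^\pm(x,z)\leqslant\Gamma(x)^2 ,
\end{equation}
and that every maximizer has $\|v\|_\Theta\leqslant2\Gamma(x)$. We draw two conclusions.

First, $F_h^\pm$ is a maximum of affine functions of $x$ with gradients $2\Theta v$. Its local Lipschitz constant at $x$ for the norm $\|\cdot\|_\Theta$ is thus at most $4\Gamma(x)$. By \eqref{eq:phi},
\begin{equation}\label{eq:lip}
 \phi(\cdot,z)\mbox{ has local Lipschitz constant at most }2\Gamma(x)/t\mbox{ for }\|\cdot\|_\Theta .
\end{equation}

Second, let $z$ and $z'$ differ in one cell, with $\|z\|_0,\|z'\|_0\leqslant k$. A vector that is feasible for $(z,h-1)$ is feasible for $(z',h)$, so $F^\pm_{h-1}(x,z)\leqslant F_h^\pm(x,z')$. The average over $h$ then telescopes, and by \eqref{eq:Fbound}
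\begin{equation*}
 F^\pm(x,z)-F^\pm(x,z')\leqslant\frac{F^\pm_{k+m}(x,z)-F_k^\pm(x,z)}m\leqslant\frac{\Gamma(x)^2}m\;.
\end{equation*}
The same holds with $z$ and $z'$ interchanged, so
\begin{equation}\label{eq:bdd}
 |\phi(x,z)-\phi(x,z')|\leqslant\frac{\Gamma(x)^2}{2tm}\;.
\end{equation}

Let $Z^\circ$ keep the first $k$ nonzero cells of $Z$ and set the others to zero, and put $\Phi=\phi(X,Z^\circ)$. Setting a nonzero $Z_j$ to zero removes at most one nonzero cell from $Z^\circ$ and then adds at most one. By \eqref{eq:bdd} this changes $\Phi$ by at most $\Gamma(X)^2/(tm)$. The Efron--Stein inequality bounds the variance by the sum over $j$ of the expected squares of these changes, so
\begin{equation}\label{eq:ES}
 \E\Var(\Phi\mid X)\leqslant k\,\frac{\E\Gamma(X)^4}{t^2m^2}\leqslant\frac{16k\gamma^2}{m^2}\,r .
\end{equation}
Since $Z$ is independent of $X$, the function $\E[\Phi\mid X=x]$ inherits \eqref{eq:lip}. By \eqref{eq:poinc} its variance is at most $4\kappa\,\E\Gamma(X)^2/t^2\leqslant16\kappa r$. Adding the two terms bounds $\Var\Phi$. Finally, put $a=\E\Phi$ and note that $\Phi=T(X+Z)-\beta^\top X$ when $\|Z\|_0\leqslant k$. \qed

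\pf{Proof of Theorem 2}
Conditionally on $\G$, the variable $\beta^\top\hX$ is the best predictor of $\beta^\top X$ from $X'$. So it suffices to find, for each $\beta\neq0$, some predictor that attains the bound.

We keep the notation of the previous proof. For $w\in\R^p$ let $Z(w)$ have the cells $B_j(\zeta_j-w_j)$. Put
\begin{equation*}
 \Phi=\phi\big(X,Z(X)^\circ\big),\qquad\psi(x,w)=\E\,\phi\big(x,Z(w)^\circ\big),\qquad\mu(x)=\psi(x,x).
\end{equation*}
On $\G$ we have $\Phi=T(X')-\beta^\top X$. Given $X$ the cells of $Z(X)$ are independent, so \eqref{eq:ES} still holds. It now reads
\begin{equation}\label{eq:ES2}
 \E(\Phi-\mu(X))^2\leqslant16k\gamma^2r/m^2 .
\end{equation}
It remains to estimate the bias $\mu(X)$.

\vspace{2mm}
{\it The bias can be estimated from a very noisy copy of $X$.} Changing $w_j$ by $u$ changes the density of $\zeta_j-w_j$ by at most $\Lambda|u|$ in $L^1$. By \eqref{eq:bdd}, the values of $\phi(x,Z^\circ)$ for different nonzero $Z_j$ lie in an interval of length $\Gamma(x)^2/(2tm)$. Therefore $\psi$ changes by at most $\eps\Lambda|u|\,\Gamma(x)^2/(4tm)$. Combined with \eqref{eq:lip} this gives, for almost all $x$ and all $v$,
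\begin{equation*}
 |v^\top\nabla\mu(x)|\leqslant\frac{2\Gamma(x)}t\,\|v\|_\Theta+\frac{\eps\Lambda\sqrt p\;\Gamma(x)^2}{4tm}\,\|v\| .
\end{equation*}
Let $Y=X+s\xi$, with $s^2=10\tau^2$ and an independent $\xi\sim N(0,I)$, and put $g(Y)=\E[\mu(X)\mid Y]$. Given $Y$, the vector $X$ is Gaussian with inverse covariance matrix $\Theta+I/s^2$. The Gaussian Poincar\'e inequality, Cauchy--Schwarz and $\eps p\leqslant k$ give
\begin{align}
 \E(g(Y)-\mu(X))^2&\leqslant\E\Big[\frac{4\Gamma(X)^2}{t^2}+\frac{s^2\eps^2\Lambda^2p\,\Gamma(X)^4}{16t^2m^2}\Big]\nonumber\\
 &\leqslant\Big(16+10\,\eps\Lambda^2\tau^2\,\frac{k\gamma^2}{m^2}\Big)\,r .\label{eq:gY}
\end{align}

{\it The observed case is at least as good as the noisy copy.} We invert the contamination, as in randomized response \citep{warner}. Let $[y]$ be the point of $[-\tau,\tau]$ closest to $y$. For a function $f$ of one variable define
\begin{equation*}
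 Af(y)=\E f([y]+s\xi_1)\qquad\mbox{and}\qquad U_jf(y)=\frac{Af(y)-\eps\,\E Af(\zeta_j)}{1-\eps}\;.
\end{equation*}
Condition on $X_j=x_j$ with $|x_j|\leqslant\tau$. Then $\E\,U_jf(X_j')=Af(x_j)=\E f(Y_j)$. The $\chi^2$ divergence of $N([y],s^2)$ from $N(x_j,s^2)$ is at most $e^{4\tau^2/s^2}-1<1/2$. By Cauchy--Schwarz, $(Af(y)-Af(x_j))^2\leqslant\frac12\Var f(Y_j)$ for all $y$. Since $\eps\leqslant1/2$, it follows that
\begin{equation*}
 \Var U_jf(X_j')\leqslant\frac\eps{(1-\eps)^2}\,\E\big(Af(\zeta_j)-Af(x_j)\big)^2\leqslant\Var f(Y_j).
\end{equation*}
So $U_j$ preserves constants, and is a contraction from $L^2$ of the conditional distribution of $Y_j$ to $L^2$ of that of $X_j'$.

Given $X$, both $Y$ and $X'$ have independent cells. A tensor product of contractions between Hilbert spaces is a contraction. The function $\widehat\mu=(U_1\otimes\cdots\otimes U_p)\,g$ is well defined because $g$ has polynomial growth, and it does not depend on $x$. Applying the contraction to $g-\mu(x)$ yields
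\begin{equation*}
 \E\big[(\widehat\mu(X')-\mu(x))^2\mid X=x\big]\leqslant\E\big[(g(Y)-\mu(x))^2\mid X=x\big]
\end{equation*}
whenever $\max_j|x_j|\leqslant\tau$.

On $\G$ the predictor $T(X')-\widehat\mu(X')$ has the error $(\Phi-\mu(X))+(\mu(X)-\widehat\mu(X'))$. Its mean square on $\G$ is at most twice the sum of \eqref{eq:ES2} and \eqref{eq:gY}, which is below the stated bound. \qed

\pf{Proof of the Lemma}
Put $\lambda=|\nu_j|$. If $\lambda>1/4$ we always output $\NA$, so let $\lambda\leqslant1/4$. We work with kernels on $\R^*$, where $RS$ means first $R$ and then $S$, and inequalities hold setwise.

Write the mechanism as $R(x,\cdot)=(1-\eps(x))\delta_x+J(x,\cdot)$, where $J(x,\cdot)$ is the part away from $x$, and let $R$ leave $\NA$ unchanged. Let $D$ be multiplication by $1/(1-\eps(x))$, which lies between 1 and $1/(1-\lambda)\leqslant4/3$. Then $R=D^{-1}(I+DJ)$. Let $V$ be the kernel that adds a shift with measure $\nu_j/(1-\lambda)$, of mass $u=\lambda/(1-\lambda)\leqslant1/3$. By \eqref{eq:dom} we have $DJ\leqslant V$. Define
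\begin{equation*}
 A=(1-2u)\sum_{\ell\geqslant0}(2V)^\ell\qquad\mbox{and}\qquad S=\sum_{\ell\geqslant0}(-DJ)^\ell DA .
\end{equation*}
Both series converge in total variation. The kernel $A$ adds an independent random shift, which is nonzero with probability at most $2u\leqslant4\lambda$. Moreover $S=R^{-1}A$, so $RS=A$ and $S$ has total mass 1.

It remains to see that $S\geqslant0$. From $A=(1-2u)I+2VA$ we get $VA\leqslant A/2$, hence $(DJ)^\ell DA\leqslant\frac43\,2^{-\ell}A$. Therefore
\begin{equation*}
 S\geqslant DA-\sum_{\ell\text{ odd}}(DJ)^\ell DA\geqslant A-\tfrac43\cdot\tfrac23\,A\geqslant0 .
\end{equation*}
So $S$ is a Markov kernel, and we draw $X_j''$ from $S(X_j',\cdot)$. \qed

\pf{Proof of Theorem 3}
Modify the mechanism so that it leaves $X_j$ alone when $X_j\notin I_j$. The modified mechanism satisfies \eqref{eq:dom} on all of $\R$. Apply its kernels from the Lemma, independently in each cell, to both the actual and the modified observation. The first result is called $X''$. The second is $X+Z$, where $Z$ is independent of $X$ and has independent cells with $\sum_jP(Z_j\neq0)\leqslant k/2$. We couple the two so that they coincide when all $X_j\in I_j$.

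Let $\G$ be the event that all $X_j\in I_j$ and $\|Z\|_0\leqslant k$. By Chernoff's bound $P(\|Z\|_0>k)\leqslant(e/4)^{k/2}\leqslant e^{-k/6}$. Put $C(X')=\E[X\mid X'',\G]$. Neither $\G$ nor $C$ depends on $\beta$. On $\G$, the predictor $\beta^\top C(X')$ has at most the mean squared error of $T(X'')-a$, which is bounded by Proposition~2. \qed

\pf{Proof of Corollary 2}
At the Gaussian put $L=\log(ep/k)\geqslant1$ and $m=\lceil kL\rceil$. Then $K\leqslant3m$ and $K\leqslant4kL$. By \eqref{eq:gamma} we have $\gamma_K^2\leqslant13KL$, also when $K>p$. So $k\gamma_K^2/m^2\leqslant39$, and $16(1+39)=640$. In the general case $k\gamma_K^2/m^2\leqslant k(p+2\kappa)/m^2\leqslant1$. \qed

\pf{Proof of Proposition 3}
The objective separates over independent blocks, so we only consider the first $k$ cells. There $|\Sigma_{OO}|=1+|O|$ and $\Theta_{jj}=k/(k+1)$. Up to a term between 0 and $1+\log(1+k)$, the objective \eqref{eq:mcd} equals
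\begin{equation*}
 \min_f\Big(f^2+\sum_{j\in O}(x_j-f)^2\Big)+q\,(k-|O|).
\end{equation*}
The minimizer $\widehat f=\sum_{j\in O}x_j/(1+|O|)$ is also the imputed value of each flagged cell. The prediction is therefore $(1+1/k)\widehat f$.

Keeping the cells with a positive sign and taking $f=F+\sqrt k/2$ gives the value $(3/4+q/2)k+o_P(k)$. On the other hand, with probability tending to 1 all $|X_j|\leqslant\sqrt k/8$. Then any $|f|\leqslant\sqrt k/4$ makes every squared residual at least $k/64$, which exceeds $q$ for large $k$, so the value is at least $qk$.

Since $3/4+q/2<q$, the global minimizer has $|\widehat f|>\sqrt k/4$ with probability tending to 1. The target has variance $1+1/k$, so the squared error exceeds $k/20$ with probability tending to 1. \qed

\end{document}
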